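\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\CAT}{\mathrm{CAT}}

\begin{document}

\title{Sharp error terms for barycenters\\ and a law of large numbers\\
in geodesic Gromov hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the optimal dependence on $\delta$ in three theorems of Ohta on barycenters
in geodesic $\delta$-hyperbolic spaces, and remove their dependence on diameters.
For measures of finite first moment, the distance between barycenters exceeds the
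$L^1$-Wasserstein distance by at most $\sqrt{\delta M_1}+\sqrt{\delta M_2}+22\delta$,
where $M_1,M_2$ are the first moments about the barycenters.
The earlier error was of order $\delta^{1/4}$, and both square roots have the best possible coefficient.
For a measure with a barycenter and finite variance $\sigma^2 \ge \delta^2$,
the stochastic proximal iteration with a suitable step size has mean squared error
$O(\delta^{2/3}\sigma^{4/3})$ at all large times.
The earlier order was $\delta^{1/2}$, and in the worst case no deterministic sequence of
step sizes improves on $\delta^{2/3}$.
For the cyclic iteration over finitely many points, we improve the error from order
$\delta^{1/4}$ to the optimal order $\delta^{1/2}$.
\end{abstract}

\section{Introduction}

This article takes up a question from Ohta's study \cite{Oh} of barycenters in Gromov hyperbolic spaces.
A \emph{barycenter} of a probability measure $\mu$ on a metric space $(X,d)$ minimizes
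$x \mapsto \int_X d^2(x,z)\,\mu(dz)$, and the \emph{barycentric set} $\cB(\mu,\ve)$
consists of the points that minimize it up to $\ve$.
In complete $\CAT(0)$-spaces, Sturm \cite{St} proved that the barycenter is $1$-Lipschitz
with respect to the Wasserstein distance $W_1$, and that it is recovered by moving
repeatedly along geodesics toward independent samples.
Deterministic counterparts are due to Holbrook \cite{Ho} and Lim--P\'alfia \cite{LP}.
For later developments, see \cite{OP,BS,BBS,Pi}.
These works assume curvature bounds in the sense of Alexandrov, which control arbitrarily small triangles.

A geodesic $\delta$-hyperbolic space offers no such control below the scale $\delta$.
Ohta showed that the three results nevertheless survive with error terms.
For small $\delta$, his estimates read as follows.
The contraction property holds with an error of order $D^{3/4}\delta^{1/4}$,
where $D$ is the diameter of a set containing the supports and the barycenters
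\cite[Theorem~4.5]{Oh}.
Provided that the data and all the iterates lie in a bounded set, the deterministic iteration
comes within $O(\delta^{1/4})$ of a barycenter at some time \cite[Theorem~5.2]{Oh},
and the stochastic iteration has mean squared error $O(\delta^{1/2})$ at some time
\cite[Theorem~6.1]{Oh}.
To our knowledge these are the best estimates in the literature.
Ohta asked whether the orders in $\delta$ and the dependence on the diameters
can be improved \cite[Remark~6.3(b)]{Oh}.
We answer this for all three theorems, with matching lower bounds.

Write $M_\mu(x):=\int_X d(x,z)\,\mu(dz)$.
For $\mu,\nu$ of finite first moment, $x \in \cB(\mu,\ve_1)$ and $y \in \cB(\nu,\ve_2)$, we prove
\[ d(x,y) \le W_1(\mu,\nu) +\sqrt{\ve_1+\delta M_\mu(x)} +\sqrt{\ve_2+\delta M_\nu(y)} +22\delta \]
(Theorem~\ref{th:cont}).
For any prescribed values of $\delta,\ve_1,\ve_2$ and positive moments such that each square root is
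at most the corresponding moment, there is an example in which equality holds with $-2\delta$
in place of $22\delta$ (Theorem~\ref{th:contlow}).

In the law of large numbers, $S_k$ is obtained from $S_{k-1}$ by covering the fraction $t_k$
of a minimal geodesic toward a new sample of $\mu$.
If $\mu$ has a barycenter $p$ and finite variance $\sigma^2 \ge \delta^2$, then
the constant step size $t=(\delta/\sigma)^{2/3}$ gives
\[ \E\big[ d^2(p,S_k) \big]^{1/2} \le (1-t)^k d(p,S_0) +5\,\delta^{1/3}\sigma^{2/3} \]
for every $k$ (Theorem~\ref{th:LLN}).
The exponent $1/3$ is optimal.
For each small $\delta$, there are a space of diameter $2$, a measure on three points and an initial point
for which $\E[d^2(p,S_k)] \ge \delta^{2/3}/900$, whatever the time $k$ and the deterministic step sizes
(Theorem~\ref{th:LLNlow}).
The cyclic iteration over $n$ points has a better order in $\delta$.
If $M:=M_\mu(p)>\delta/n$, a suitable step size gives the limiting error $O(\sqrt{n\delta M})$
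(Theorem~\ref{th:nodice}).
This is optimal in $n$ and $\delta$ jointly when $n\delta/M$ is small (Proposition~\ref{pr:nodicelow}).

The main new tool is a first-order condition for barycentric sets (Proposition~\ref{pr:first}).
It replaces the projection argument in $X \times X \times \R$ used in \cite{Oh},
and it also drives the deterministic approximation.
Its sharp constant comes from testing minimality along a geodesic toward a suitably averaged
point of the measure, rather than along the geodesic between the two barycenters.
The upper bound in the law of large numbers follows Sturm's induction,
with the hyperbolicity error kept outside the square root.
All lower bounds come from one family of thin spaces.

Section~\ref{sc:pre} contains elementary inequalities and this family of spaces.
Section~\ref{sc:bary} treats barycentric sets.
The three main estimates, each followed by its lower bound, are proved in
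Sections~\ref{sc:cont}, \ref{sc:nodice} and \ref{sc:LLN}.

\section{Preliminaries}\label{sc:pre}

The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $a_+:=a \vee 0$.

\subsection{Gromov hyperbolic spaces}

General references are \cite{Gr,BH}.
The \emph{Gromov product} $(x|y)_p:=\{d(p,x)+d(p,y)-d(x,y)\}/2$ satisfies
\[ \big( d(p,x)-d(x,y) \big)_+ \le (x|y)_p \le d(p,x) \wedge d(p,y). \]
The space $(X,d)$ is \emph{$\delta$-hyperbolic} if, for all $p,x,y,z \in X$,
\begin{equation}\label{eq:hyp}
(x|z)_p \ge (x|y)_p \wedge (y|z)_p -\delta.
\end{equation}
Written out in distances, this is the \emph{four-point condition}
\begin{equation}\label{eq:four}
d(p,y)+d(x,z) \le \{ d(p,x)+d(y,z) \} \vee \{ d(p,z)+d(x,y) \} +2\delta.
\end{equation}
From now on, $(X,d)$ is a geodesic $\delta$-hyperbolic space with $\delta>0$.

For $t \in [0,1]$, let $[x,z]_t$ be the set of points $w$ with $d(x,w)=t\,d(x,z)$
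and $d(w,z)=(1-t)d(x,z)$.
The proximal operator of $f=d^2(z,\cdot)$ used in \cite{Oh} is
$\mathsf{J}^f_\tau(x)=[x,z]_t$ with $t=2\tau/(2\tau+1)$.
Thus our iterations are those of \cite{Oh}, parametrized by $t$.

The next lemma is essentially contained in the proof of \cite[Lemma~3.2]{Oh}.
Inequalities of the type \eqref{eq:rough} underlie the rough $\CAT(0)$-spaces of Buckley--Falk \cite{BF}.

\begin{lemma}[Intermediate points]\label{lm:inter}
For $p,x,z \in X$ and $w \in [x,z]_t$, we have
\begin{align}
d(p,w) &\le \{ d(p,x)-t\,d(x,z) \} \vee \{ d(p,z)-(1-t)d(x,z) \} +2\delta, \label{eq:max}\\
d(p,w) &\le (1-t)d(p,x) +t\,d(p,z) +2\delta, \label{eq:conv}\\
d(p,w) &\le \sqrt{(1-t)d^2(p,x) +t\,d^2(p,z) -t(1-t)d^2(x,z)} +2\delta. \label{eq:rough}
\end{align}
\end{lemma}

\begin{proof}
The first inequality is \eqref{eq:four} with $y=w$.
The second follows from it and $d(x,z) \ge |d(p,x)-d(p,z)|$.
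If $Q$ denotes the radicand in \eqref{eq:rough}, then
\[ Q-\{ d(p,x)-t\,d(x,z) \}^2 =t\big[ d^2(p,z)-\{ d(p,x)-d(x,z) \}^2 \big] \ge 0. \]
By symmetry, the other entry of the maximum in \eqref{eq:max} is also at most $\sqrt{Q}$.
\end{proof}

\subsection{Thin spaces}

Let $I \subset \R$ be a compact interval, $f:I \to [0,\delta]$ a $1$-Lipschitz function,
and $(K,d_K)$ a compact geodesic space of diameter at most $1$.
Denote by $f[h,h']$ the minimum of $f$ between $h$ and $h'$, and define on $I \times K$
\begin{equation}\label{eq:thin}
d\big( (h,\theta),(h',\theta') \big) :=|h-h'| +f[h,h']\,d_K(\theta,\theta').
\end{equation}
Let $X(I,f,K)$ be the space obtained by identifying points at distance $0$.
We call $h$ the \emph{height}.
A level on which $f$ vanishes is a single point.

\begin{lemma}\label{lm:thin}
$X(I,f,K)$ is a compact geodesic $\delta$-hyperbolic space.
\end{lemma}

\begin{proof}
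Suppose that $h''$ lies at distance $g$ from the interval between $h$ and $h'$.
Then $|h-h''|+|h''-h'|=|h-h'|+2g$, while $f[h,h'']$ and $f[h'',h']$ are at least $(f[h,h']-g)_+$.
Since $d_K \le 1$, the triangle inequality follows.
The distance \eqref{eq:thin} is realized by the path that keeps $\theta$ fixed up to a level where
$f[h,h']$ is attained, follows a minimal geodesic of $K$ in that level, and then keeps $\theta'$ fixed.
The space is a continuous image of $I \times K$, hence compact.
Finally, $|h-h'| \le d \le |h-h'|+\delta$, and $\R$ satisfies the four-point condition without error.
This gives \eqref{eq:four}.
\end{proof}

\section{Barycentric sets}\label{sc:bary}

All measures, including the laws of random variables, are Borel probability measures
concentrated on closed separable subsets.
Let $\cP^q(X)$ consist of those with finite $q$-th moment, and let $\delta_x$ be the Dirac mass at $x$.
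The distance $W_1(\mu,\nu)$ is the infimum of $\int d(z,z')\,\pi(dz\,dz')$
over the couplings $\pi$ of $\mu$ and $\nu$.
For $\mu \in \cP^1(X)$ and $\ve \ge 0$, the barycentric set of \cite{Oh} can be written as
\[ \cB(\mu,\ve) =\bigg\{ x \in X \,\bigg|\,
 \int_X \{ d^2(w,z)-d^2(x,z) \}\,\mu(dz) \ge -\ve \ \text{ for all } w \in X \bigg\}. \]

In Euclidean space, the coordinate in any direction, measured from the barycenter, has mean zero.
As a substitute for the coordinate at $x$ in the direction of $y$, we define for $s>0$
\[ G^s_{x,y}(z) :=\begin{cases}
 d(x,z) & \text{if } (y|z)_x \ge s,\\
 d(x,y)-d(y,z) =2(y|z)_x-d(x,z) & \text{if } (y|z)_x<s.
\end{cases} \]
We call $\{ z \mid (y|z)_x \ge s \}$ the \emph{shadow}.
Note that $|G^s_{x,y}| \le d(x,\cdot)$, and hence $G^s_{x,y}$ is non-increasing in $s$.
On the real line, $G^s_{0,y}(z)=z$ whenever $y \ge s$.

\begin{proposition}[First-order condition]\label{pr:first}
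Let $\mu \in \cP^1(X)$, $x \in \cB(\mu,\ve)$ and $r:=\sqrt{\ve+\delta M_\mu(x)}$.
Then, for every $y \in X$ and $s \ge r+3\delta$,
\[ \int_X G^s_{x,y}\,d\mu \le r+10\delta. \]
\end{proposition}

\begin{proof}
We may take $s=r+3\delta$.
Put $a(z):=d(x,z)$, $u(z):=(y|z)_x$, $G:=G^s_{x,y}$, $R:=\{u \ge s\}$, and
\[ M:=M_\mu(x), \qquad m:=\int_R a\,d\mu, \qquad \Gamma:=\int_X G\,d\mu. \]
Outside $R$ we have $G \le u<s$, so we may assume $\mu(R)>0$.
Then $m>0$.
For each $z \in R$, choose a point $w_z$ at distance $r$ from $x$ on a minimal geodesic from $x$ to $z$.
Thus $(w_z|z)_x=r$.
We shall compare $x$ with one of the points $w_z$.

First let $z \in R$ and $z' \notin R$, and put $g:=(w_z|z')_x$.
By \eqref{eq:hyp}, $(z|z')_x \ge u(z')-\delta$.
Since also $r>u(z')-3\delta$, we find $g \ge r \wedge (z|z')_x-\delta \ge u(z')-4\delta$.
From $d(w_z,z')=r+a(z')-2g$ and $0 \le g \le a(z')$, it follows that
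\begin{align}
d^2(w_z,z')-a^2(z') &= r^2-2r\{2g-a(z')\}-4g\{a(z')-g\} \nonumber\\
&\le r^2-2rG(z')+16r\delta. \label{eq:out}
\end{align}

Next let $z,z' \in R$, and define the excess
\[ e(z,z'):=d(w_z,z')-a(z')+r \in [0,2r]. \]
As $e(e-2r) \le 0$, expanding the square gives
\begin{equation}\label{eq:in}
d^2(w_z,z')-a^2(z') \le r^2-2rG(z')+2a(z')e(z,z').
\end{equation}
The key observation is the symmetrized bound
\begin{equation}\label{eq:sym}
e(z,z')+e(z',z) \le 2\delta.
\end{equation}
Indeed, \eqref{eq:hyp} gives $(z|z')_x \ge r+2\delta$, and two more applications give
$(w_z|w_{z'})_x \ge r-2\delta$.
In other words, $d(z,z') \le a(z)+a(z')-2r-4\delta$ and $d(w_z,w_{z'}) \le 4\delta$.
Therefore
\[ d(w_z,w_{z'})+d(z,z') \le a(z)+a(z')-2r =d(w_z,z)+d(w_{z'},z'). \]
Now \eqref{eq:four} yields $d(w_z,z')+d(w_{z'},z) \le a(z)+a(z')-2r+2\delta$, which is \eqref{eq:sym}.

We average \eqref{eq:sym} against the weight $a\,d\mu$, after a discretization that avoids
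a measurable choice of $w_z$.
Given $\alpha>0$, partition $R$, up to a null set, into countably many nonempty Borel sets $R_i$
of diameter at most $\alpha$.
Pick $z_i \in R_i$ and put $m_i:=\int_{R_i} a\,d\mu$.
By \eqref{eq:sym}, $\sum_{i,j} m_i m_j e(z_i,z_j) \le \delta m^2$.
Hence some $i$ satisfies $\sum_j m_j e(z_i,z_j) \le \delta m$.
Since $e(z_i,\cdot)$ is $2$-Lipschitz,
\[ \int_R a(z')e(z_i,z')\,\mu(dz') \le (\delta+2\alpha)m. \]
Integrate \eqref{eq:out} and \eqref{eq:in} in $z'$ with $z=z_i$, use $x \in \cB(\mu,\ve)$,
and let $\alpha \to 0$.
The result is
\[ -\ve \le r^2-2r\Gamma+16r\delta+2\delta m. \]
The function $a+G$ is nonnegative and equals $2a$ on $R$, so $2m \le M+\Gamma$.
Recalling $\ve+\delta M=r^2$, we arrive at
\begin{equation}\label{eq:Gamma}
(2r-\delta)\Gamma \le 2r^2+16r\delta.
\end{equation}

Suppose that $\Gamma>r+10\delta$.
Then $r^2 \ge \delta M \ge \delta\Gamma>\delta r+10\delta^2$, which forces $3r>10\delta$.
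Consequently,
\[ (2r-\delta)\Gamma >2r^2+19r\delta-10\delta^2 >2r^2+16r\delta, \]
contradicting \eqref{eq:Gamma}.
\end{proof}

For the law of large numbers we need a variance inequality whose leading coefficient can be close to $1$.
It is a variant of \cite[Proposition~4.4]{St} and of \cite[Proposition~3.3]{Oh},
where midpoints are used.

\begin{lemma}[Variance inequality]\label{lm:var}
Let $\mu \in \cP^2(X)$, $F(x):=\int_X d^2(x,z)\,\mu(dz)$ and $p \in \cB(\mu,\ve)$.
Put $\sigma:=\sqrt{F(p)}$ and $\rho:=\sqrt{\ve+4\delta\sigma}$.
Then, for all $x \in X$ and $\lambda \in (0,1]$,
\[ F(x) \ge \sigma^2+(1-\lambda)d^2(p,x)-\frac{\rho^2}{\lambda}. \]
\end{lemma}

\begin{proof}
Let $V:=\inf F \in [\sigma^2-\ve,\sigma^2]$ and $w \in [p,x]_\lambda$.
By \eqref{eq:rough} and Minkowski's inequality, $\sqrt{V} \le \sqrt{F(w)} \le \sqrt{Q}+2\delta$, where
\[ Q:=(1-\lambda)\sigma^2+\lambda F(x)-\lambda(1-\lambda)d^2(p,x). \]
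Hence $Q \ge (\sqrt{V}-2\delta)_+^2 \ge V-4\delta\sqrt{V} \ge \sigma^2-\rho^2$,
which rearranges to the claim.
\end{proof}

\section{Wasserstein contraction property}\label{sc:cont}

When $x$ and $y$ are far apart, the coordinate at $x$ toward $y$ and the coordinate at $y$ toward $x$
are related as follows.

\begin{lemma}[Opposite coordinates]\label{lm:pair}
Let $s_1,s_2>0$ and $d(x,y) \ge s_1+s_2+\delta$.
Then, for all $z,z' \in X$,
\[ d(x,y) \le d(z,z')+G^{s_1}_{x,y}(z)+G^{s_2}_{y,x}(z')+2\delta. \]
\end{lemma}

\begin{proof}
Put $L:=d(x,y)$ and $T:=G^{s_1}_{x,y}(z)+G^{s_2}_{y,x}(z')$.
If at least one of $z,z'$ lies in the corresponding shadow, then $T$ is one of
\[ d(x,z)+d(y,z'), \qquad d(x,z)+L-d(x,z'), \qquad L-d(y,z)+d(y,z'). \]
Each of these is at least $L-d(z,z')$ by the triangle inequality.

Otherwise $(y|z)_x<s_1$ and $(x|z')_y<s_2$, so that
\[ d(y,z)+d(x,z')-d(x,z)-d(y,z') =2\{ L-(y|z)_x-(x|z')_y \} >2\delta. \]
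Then \eqref{eq:four} forces $d(y,z)+d(x,z') \le L+d(z,z')+2\delta$.
Thus $T=2L-d(y,z)-d(x,z') \ge L-d(z,z')-2\delta$.
\end{proof}

\begin{theorem}[Wasserstein contraction]\label{th:cont}
Let $\mu,\nu \in \cP^1(X)$, $x \in \cB(\mu,\ve_1)$ and $y \in \cB(\nu,\ve_2)$.
Then
\[ d(x,y) \le W_1(\mu,\nu) +\sqrt{\ve_1+\delta M_\mu(x)} +\sqrt{\ve_2+\delta M_\nu(y)} +22\delta. \]
\end{theorem}

\begin{proof}
Denote the two square roots by $r_1,r_2$, and put $s_i:=r_i+3\delta$.
If $d(x,y)<s_1+s_2+\delta$, there is nothing to prove.
Otherwise, integrate Lemma~\ref{lm:pair} against a coupling $\pi$ of $\mu$ and $\nu$.
Proposition~\ref{pr:first} gives
\[ d(x,y) \le \int d(z,z')\,\pi(dz\,dz') +(r_1+10\delta)+(r_2+10\delta)+2\delta. \]
It remains to take the infimum over $\pi$.
\end{proof}

The error term is exact up to a bounded multiple of $\delta$.

\begin{theorem}[Sharpness]\label{th:contlow}
Let $\delta>0$, $\ve_i \ge 0$ and $M_i>0$ satisfy $r_i:=\sqrt{\ve_i+\delta M_i} \le M_i$ for $i=1,2$.
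There exist a compact geodesic $\delta$-hyperbolic space, measures $\mu,\nu$ on it, and points
$x \in \cB(\mu,\ve_1)$, $y \in \cB(\nu,\ve_2)$ such that $M_\mu(x)=M_1$, $M_\nu(y)=M_2$ and
\[ d(x,y)=W_1(\mu,\nu)+r_1+r_2-2\delta. \]
\end{theorem}

\begin{proof}
The hypothesis implies $\delta \le r_i \le M_i$.
Put $c_i:=r_i-\delta$ and $L:=2M_1+2M_2$.
Let $K$ be the torus $(\R/2\mathbb{Z})^N$ with the maximum metric, where $N$ will be large.
Under the Haar measure, the distance from any given point of $K$ is distributed as the maximum of
$N$ independent uniform variables on $[0,1]$.
Its $j$-th moment is $\kappa_j:=N/(N+j)$.

Consider $X([-L,2L],f,K)$ with $f(h):=(h \wedge (L-h) \wedge \delta)_+$.
Let $x$ and $y$ be the points of heights $0$ and $L$.
Let $\lambda_h$ be the image of the Haar measure on the level $h$, and set
\[ \mu:=\frac{\lambda_{c_1-M_1}+\lambda_{c_1+M_1}}{2}, \qquad
 \nu:=\frac{\lambda_{L-c_2-M_2}+\lambda_{L-c_2+M_2}}{2}. \]
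Then $M_\mu(x)=M_1$ and $M_\nu(y)=M_2$.
Couple the lower level of $\mu$ with the lower level of $\nu$, and likewise the upper levels.
In both cases $f$ vanishes somewhere between the two levels, so the total cost is $L-c_1-c_2$.
This is the difference of the mean heights, and the height is $1$-Lipschitz.
Therefore $W_1(\mu,\nu)=L-c_1-c_2$, which is the asserted equality.

By symmetry, it remains to prove $x \in \cB(\mu,\ve_1)$ for all large $N$.
Drop the index $1$ and put $b:=c+M \in [\delta,L-\delta]$.
The function $F=\int d^2(\cdot,z)\,\mu(dz)$ depends only on the height.
It satisfies $F(0)=M^2+c^2$ and $F(h) \ge M^2+(h-c)^2$.
Hence $F(h) \ge F(0)$ for $h \notin [0,b]$.
For $h \in [0,b]$, we have
\begin{equation}\label{eq:F}
F(h)=M^2+(h-c)^2+\kappa_1(h \wedge \delta)(b-h)+\frac{\kappa_2}{2}(h \wedge \delta)^2.
\end{equation}
Since $b>2c$, all large $N$ satisfy $\kappa_1 b \ge 2c$ and $(1-\kappa_1)M \le 3\delta/4$.
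For $h \in [0,\delta]$, we obtain $F(h)-F(0) \ge h(\kappa_1 b-2c) \ge 0$.
For $h \in [\delta,b]$, completing the square in $h-c$ gives
\[ F(h) \ge M^2+\kappa_1\delta M-\frac{\delta^2}{4} \ge M^2+\delta M-\delta^2 \ge F(0)-\ve. \]
The last inequality holds because $c^2 \le r^2-\delta^2$.
\end{proof}

\begin{remark}[A single measure]\label{rm:two}
An error of order $\sqrt{\delta M}$ is needed even for $\mu=\nu$ and $\ve_1=\ve_2=0$.
In the above construction, take $N=1$ and $M_1=M_2=M \ge 5\delta$,
and replace $c$ by $(\delta M/2+5\delta^2/48)^{1/2}$.
Then $\delta<c \le M/3$, so $\kappa_1 b \ge 2c$ still holds.
By \eqref{eq:F}, the minimum of $F$ on $[\delta,b]$ is attained at $c+\delta/4$ and equals $F(0)$.
Thus $\mu$ has two barycenters at distance greater than $\sqrt{\delta M/2}$.
\end{remark}

\section{Deterministic approximations of barycenters}\label{sc:nodice}

Deep inside a shadow, one step of the iteration obeys an affine inequality in the coordinate $G$.

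\begin{lemma}[One step in a shadow]\label{lm:step}
Let $p,x,y,z \in X$, $s>0$ and $w \in [x,z]_t$.
If $(y|x)_p \wedge (y|w)_p \ge s+2\delta$, then
\[ d(p,w) \le (1-t)d(p,x)+t\,G^s_{p,y}(z)+2(1+t)\delta. \]
\end{lemma}

\begin{proof}
Put $u:=(y|z)_p$.
If $u \ge s$, use \eqref{eq:conv}.
Suppose $u<s$.
For $v \in \{x,w\}$, we have $u \ge (y|v)_p \wedge (v|z)_p-\delta$, and hence $(v|z)_p \le u+\delta$.
In particular $(w|z)_p<s+\delta \le d(p,w)-\delta$, that is,
$d(p,w)>d(p,z)-d(w,z)+2\delta$.
Therefore \eqref{eq:max} gives $d(p,w) \le d(p,x)-t\,d(x,z)+2\delta$.
We conclude by inserting
\[ d(x,z)=d(p,x)+d(p,z)-2(x|z)_p \ge d(p,x)-G^s_{p,y}(z)-2\delta. \qedhere \]
\end{proof}

\begin{theorem}[Deterministic approximation]\label{th:nodice}
Let $z_1,\dots,z_n \in X$, $\mu:=n^{-1}\sum_{i=1}^n \delta_{z_i}$, $p \in \cB(\mu,\ve)$
and $M:=M_\mu(p)$.
Given $t \in (0,1)$ and $y_0 \in X$, choose
\[ y_{kn+i} \in [y_{kn+i-1},z_i]_t \qquad (k \ge 0,\ 1 \le i \le n). \]
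Then, for every $k \ge 0$,
\[ d(p,y_{kn}) \le (1-t)^{kn}d(p,y_0)+5ntM+\frac{2\delta}{t}+2\sqrt{\ve+\delta M}+12\delta. \]
In particular, if $\ve=0$, $\delta<nM$ and $t=\sqrt{\delta/(nM)}$, then
\[ d(p,y_{kn}) \le (1-t)^{kn}d(p,y_0)+21\sqrt{n\delta M}. \]
\end{theorem}

\begin{proof}
Put $q:=(1-t)^n$, $H:=ntM$, $r:=\sqrt{\ve+\delta M}$, $s:=r+3\delta$ and
\[ B:=5H+\frac{2\delta}{t}+2r+12\delta. \]
Fix $k$, and write $y:=y_{kn}$ and $\ell_i:=d(p,y_{kn+i})$.
It suffices to prove
\begin{equation}\label{eq:cycle}
(\ell_n-B)_+ \le q(\ell_0-B)_+.
\end{equation}

The weights $\omega_i:=t(1-t)^{n-i}/(1-q)$ sum to $1$ and satisfy
$|\omega_i-1/n| \le \omega_n-\omega_1 \le t$.
Suppose that a function $g$ with $|g| \le d(p,\cdot)$ and a constant $c$ satisfy
$\ell_i \le (1-t)\ell_{i-1}+t\{g(z_i)+c\}$ for $1 \le i \le n$.
Then
\begin{equation}\label{eq:sum}
\ell_n \le q\ell_0+(1-q)\sum_{i=1}^n \omega_i\{g(z_i)+c\}
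 \le q\ell_0+(1-q)\bigg( \int_X g\,d\mu+H+c \bigg).
\end{equation}

If $nt>1/4$, then \eqref{eq:conv} allows us to take $g=d(p,\cdot)$ and $c=2\delta/t$.
As $M \le 4H$, this proves \eqref{eq:cycle}.

Assume $nt \le 1/4$, and let $D:=\max_{0 \le i \le n} d(y,y_{kn+i})$.
The $i$-th step has length at most $t\{D+\ell_0+d(p,z_i)\}$.
Hence $D \le (D+\ell_0)/4+H$, that is, $D \le (\ell_0+4H)/3$.
If $\ell_0<2H+\frac{3}{2}(s+2\delta)$, then
\[ \ell_n \le \ell_0+D \le \frac{4}{3}(\ell_0+H) \le 4H+2r+10\delta \le B. \]
Otherwise, for $0 \le i \le n$,
\[ (y|y_{kn+i})_p \ge \ell_0-D \ge \frac{2\ell_0-4H}{3} \ge s+2\delta. \]
By Lemma~\ref{lm:step}, we may then take $g=G^s_{p,y}$ and $c=2\delta+2\delta/t$ in \eqref{eq:sum}.
Proposition~\ref{pr:first} gives $\int g\,d\mu \le r+10\delta$, and \eqref{eq:cycle} follows.

For the last assertion, note that $\sqrt{\delta M}$ and $\delta$ are both at most $\sqrt{n\delta M}$.
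\end{proof}

For a fixed step size, the boundedness of the iterates assumed in \cite[Theorem~5.2]{Oh} is automatic.
Indeed, \eqref{eq:conv} and induction give
$d(p,y_j) \le d(p,y_0) \vee \{\max_i d(p,z_i)+2\delta/t\}$.

The term $\delta/t$ reflects a loss of order $\delta$ per step that can really accumulate.
To show this, let $0<\delta \le 10^{-4}$ and consider
\[ \Sigma:=X([0,2],f,[0,1]), \qquad f(h):=\frac{\delta h}{2}. \]
This is a narrow sector of diameter $2$, with the metric known in computational geometry as the
Karlsruhe or Moscow metric.
Let $o$ be its apex, the point of height $0$, and set
\[ v_0:=(2,0), \qquad v_1:=(2,1), \qquad
 \mu_\Sigma:=\frac{1}{2}\delta_o+\frac{1}{4}\delta_{v_0}+\frac{1}{4}\delta_{v_1}. \]
We use the centered height $Y(h,\theta):=1-h$, so that $Y(o)=1$ and $Y(v_0)=Y(v_1)=-1$.

\begin{lemma}[The sector]\label{lm:sector}
{\rm (i)} The measure $\mu_\Sigma$ has a unique barycenter $p$.
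It satisfies $1 \le M_{\mu_\Sigma}(p) \le 2$ and $d(p,x) \ge |Y(x)|-\delta^2/16$ for all $x \in \Sigma$.

{\rm (ii)} Let $x=(h,\theta)$, $z \in \{o,v_0,v_1\}$ and $w \in [x,z]_t$. Then
\[ Y(w)=(1-t)Y(x)+tY(z)+\xi, \]
where $\xi=0$ if $z=o$, and
\[ \xi=\{t(2-h)\} \wedge \bigg\{ (1-t)\frac{\delta h}{2}|\theta-i| \bigg\} \qquad \text{if } z=v_i. \]
If $z=v_i$ and $\xi<t(2-h)$, then the second coordinate of $w$ is $i$.
\end{lemma}

\begin{proof}
(i) On each level $h>0$, the mean squared distance to $\mu_\Sigma$ is uniquely minimized at $\theta=1/2$.
Its value there is $\{h^2+(2-\beta h)^2\}/2$ with $\beta:=1-\delta/4$, a formula that also holds for $h=0$.
The minimizing height is $2\beta/(1+\beta^2)$, so
$Y(p)=(1-\beta)^2/(1+\beta^2) \in [0,\delta^2/16]$.
The two bounds follow because $Y$ is $1$-Lipschitz and $d(o,v_i)=2$ is the diameter.

(ii) The case $z=o$ is clear, since the height is the distance from $o$.
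Let $z=v_i$, $w=(h',\theta')$ and $a:=f(h)|\theta-i|$, so that $d(x,z)=2-h+a$.
If $h'<h$, then
\[ d(x,w)+d(w,z) \ge 2-h+2(h-h')+f(h')|\theta-i| >d(x,z), \]
which is impossible.
If $h'=h$, then $(1-t)(2-h+a)=d(w,z) \ge 2-h$, that is, $t(2-h) \le (1-t)a$.
If $h'>h$, then
\[ d(x,w)+d(w,z) \ge d(x,z)+\{f(h')-f(h)\}|\theta'-i|, \]
which forces $\theta'=i$ and thus $2-h'=(1-t)(2-h+a)$.
In both possible cases, $h'-h=\{t(2-h)-(1-t)a\}_+=t(2-h)-\xi$, as claimed.
\end{proof}

\begin{proposition}[Sharpness]\label{pr:nodicelow}
Let $0<\delta \le 10^{-4}$ and let $n$ be a multiple of $4$.
In $\Sigma$, let $z_1,\dots,z_{n/2}$ be $v_0,v_1,\dots,v_0,v_1$, let the remaining $z_i$ be $o$,
and let $y_0=o$.
Then, for every $t \in (0,1)$ and $k \ge 0$, the iteration of Theorem~$\ref{th:nodice}$ satisfies
\[ d(p,y_{kn}) \ge \frac{1 \wedge \sqrt{n\delta}}{50}, \]
where $p$ is the barycenter of $n^{-1}\sum_i \delta_{z_i}=\mu_\Sigma$.
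\end{proposition}

\begin{proof}
Put $q:=(1-t)^n$ and $U_k:=Y(y_{kn})$.
Let $\xi_j \ge 0$ be the term in Lemma~\ref{lm:sector}(ii) for the $j$-th step.
Summing over a cycle gives
\begin{equation}\label{eq:U}
U_{k+1}=qU_k+(1-\sqrt{q})^2+\sum_{i=1}^n (1-t)^{n-i}\xi_{kn+i}.
\end{equation}
Since $U_0=1$, induction yields
\begin{equation}\label{eq:U1}
U_k \ge \frac{1-\sqrt{q}}{1+\sqrt{q}} \ge \tanh\frac{nt}{4} \ge \frac{1 \wedge nt}{5}.
\end{equation}
In particular, $U_k \ge 1/40$ when $nt \ge 1/8$.

Assume $nt<1/8$, so that $q>7/8$.
We show by induction that
\[ U_k \ge c:=\frac{1 \wedge (\delta/t)}{40}. \]
If $U_k>1/2$, then $U_{k+1} \ge q/2>c$.
If $c \le U_k \le 1/2$, all heights during the next cycle lie in $[1/4,5/4]$,
because each step has length at most $2t$.
Consider one of the $n/4$ pairs of steps toward $v_0$ and then $v_1$.
Either the first step has $\xi=t(2-h) \ge 3t/4$, or it ends at $\theta=0$,
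and then the second has $\xi \ge (3t/4) \wedge \{(1-t)\delta/8\}$.
The last sum in \eqref{eq:U} is therefore at least
\[ \frac{n}{4} \cdot \frac{q\,(t \wedge \delta)}{8} \ge ntc \ge (1-q)c, \]
and $U_{k+1} \ge c$ follows.

Since $nt \vee (\delta/t) \ge \sqrt{n\delta}$, this and \eqref{eq:U1} give
$U_k \ge (1 \wedge \sqrt{n\delta})/40$ in all cases.
Lemma~\ref{lm:sector}(i) completes the proof, as $\delta^2/16 \le \sqrt{\delta}/200$.
\end{proof}

\section{A law of large numbers}\label{sc:LLN}

Let $(Z_k)_{k \ge 1}$ be independent random variables with law $\mu$.
Fix a point $S_0 \in X$ and a deterministic sequence $(t_k)_{k \ge 1}$ in $[0,1]$, and choose
\begin{equation}\label{eq:S}
S_k \in [S_{k-1},Z_k]_{t_k}.
\end{equation}
The choices are assumed to be measurable, with $S_{k-1}$ independent of $Z_k$.
This holds, for instance, when each $S_k$ is a measurable function of $Z_1,\dots,Z_k$.
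We write $\|\cdot\|_2$ for the $L^2$-norm of a random variable and set
\[ P_{j,k}:=\prod_{i=j+1}^k (1-t_i) \quad (0 \le j<k), \qquad P_{k,k}:=1. \]

\begin{theorem}[Law of large numbers]\label{th:LLN}
Let $\mu \in \cP^2(X)$, $p \in \cB(\mu,\ve)$ and $\sigma^2:=\int_X d^2(p,z)\,\mu(dz)$.
Then, for every $k \ge 0$,
\begin{align}
\|d(p,S_k)\|_2 &\le \bigg( P_{0,k}^2\,d^2(p,S_0)+\sigma^2\sum_{j=1}^k t_j^2P_{j,k}^2 \bigg)^{1/2} \nonumber\\
&\quad +2\delta\sum_{j=1}^k P_{j,k}+\sqrt{\ve+4\delta\sigma}. \label{eq:LLN}
\end{align}
For a constant step size $t \in (0,1]$, this gives
\begin{equation}\label{eq:LLNt}
\|d(p,S_k)\|_2 \le (1-t)^k d(p,S_0)+\sigma\sqrt{\frac{t}{2-t}}+\frac{2\delta}{t}+\sqrt{\ve+4\delta\sigma}.
\end{equation}
In particular, if $\ve=0$, $\delta \le \sigma$ and $t=(\delta/\sigma)^{2/3}$, then
\[ \|d(p,S_k)\|_2 \le (1-t)^k d(p,S_0)+5\,\delta^{1/3}\sigma^{2/3}. \]
\end{theorem}

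\begin{proof}
Put $\rho:=\sqrt{\ve+4\delta\sigma}$.
By increasing $\ve$ and passing to the limit, we may assume $\rho>0$.
Define $V_0:=d^2(p,S_0)$, $b_0:=0$ and
\[ V_k:=(1-t_k)^2V_{k-1}+t_k^2\sigma^2, \qquad b_k:=(1-t_k)b_{k-1}+2\delta. \]
Then \eqref{eq:LLN} says that $\|d(p,S_k)\|_2 \le A_k:=\sqrt{V_k}+b_k+\rho$.
This is clear for $k=0$.

Assume it for $k-1$, and write $t:=t_k$ and $A:=A_{k-1} \ge \rho$.
By \eqref{eq:rough}, Minkowski's inequality and independence,
$\|d(p,S_k)\|_2 \le \sqrt{Q}+2\delta$, where
\[ Q:=(1-t)\E[d^2(p,S_{k-1})]+t\sigma^2-t(1-t)\E[F(S_{k-1})] \]
and $F$ is as in Lemma~\ref{lm:var}.
That lemma with $\lambda=\rho/A$ gives
\begin{align*}
Q &\le \{(1-t)^2+t(1-t)\lambda\}\E[d^2(p,S_{k-1})]+t^2\sigma^2+t(1-t)\frac{\rho^2}{\lambda}\\
&\le (1-t)^2A^2+2t(1-t)\rho A+t^2\sigma^2\\
&\le \{(1-t)A+t\rho\}^2+t^2\sigma^2.
\end{align*}
Now $(1-t)A+t\rho=(1-t)\sqrt{V_{k-1}}+(1-t)b_{k-1}+\rho$.
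The triangle inequality in $\R^2$ therefore yields $\sqrt{Q} \le \sqrt{V_k}+(1-t)b_{k-1}+\rho$.
Adding $2\delta$ completes the induction.

Summing geometric series gives \eqref{eq:LLNt}.
For the final choice of $t$, we have
$\sigma\sqrt{t}=\delta/t=\delta^{1/3}\sigma^{2/3} \ge \sqrt{\delta\sigma}$.
\end{proof}

For Sturm's inductive means, where $t_k=1/k$ and $P_{j,k}=j/k$, \eqref{eq:LLN} with $\ve=0$ reads
\[ \|d(p,S_k)\|_2 \le \frac{\sigma}{\sqrt{k}}+(k+1)\delta+2\sqrt{\delta\sigma} \qquad (k \ge 1). \]
As $\delta \to 0$, this becomes the bound of \cite[Theorem~4.7]{St}.
For $\delta \le \sigma$, stopping at $k \approx (\sigma/\delta)^{2/3}$ again gives the order
$\delta^{1/3}\sigma^{2/3}$.
We now show that no other deterministic step sizes do better,
even if they are chosen with full knowledge of the space, the measure and the final time.

\begin{theorem}[Sharpness for all step sizes]\label{th:LLNlow}
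Let $0<\delta \le 10^{-4}$, $X=\Sigma$, $\mu=\mu_\Sigma$ and $S_0=o$, and let $p$ be the barycenter of $\mu$.
For every deterministic sequence $(t_j)$ in $[0,1]$, every choice in \eqref{eq:S} and every $k \ge 0$,
\[ \E\big[ d^2(p,S_k) \big] \ge \frac{\delta^{2/3}}{900}. \]
\end{theorem}

Here $1 \le \sigma \le 2$, so rescaling the metric shows that the order $\delta^{2/3}\sigma^{4/3}$ is optimal.
The choice $t_1=1$ covers the iteration started at the first sample.

\begin{proof}
Fix $k$, and write $Y_j:=Y(S_j)$, $P_j:=P_{j,k}$ and $\omega_j:=t_jP_j=P_j-P_{j-1}$.
The variables $\eta_j:=Y(Z_j)$ are independent symmetric signs.
By Lemma~\ref{lm:sector}(ii),
\begin{equation}\label{eq:Y}
Y_j=(1-t_j)Y_{j-1}+t_j\eta_j+\xi_j, \qquad \xi_j \ge 0, \qquad |t_j\eta_j+\xi_j| \le t_j.
\end{equation}
Since $Y_0=1$, this gives
\[ Y_k=P_0+\sum_{j=1}^k \omega_j\eta_j+\sum_{j=1}^k P_j\xi_j. \]
Put $\Delta:=\|Y_k\|_2$.
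We have $\E[Y_k] \le \Delta$ and $(Y_k)_+ \ge (\sum_j \omega_j\eta_j)_+$, and the last sum is symmetric.
Hence
\begin{equation}\label{eq:biasvar}
P_0+\sum_{j=1}^k P_j\E[\xi_j] \le \Delta, \qquad \sum_{j=1}^k \omega_j^2 \le 2\Delta^2.
\end{equation}

Suppose that $\Delta<\delta^{1/3}/26$, so that in particular $\Delta<1/500$.
Let $l$ be the smallest index with $P_l \ge 3/4$.
By \eqref{eq:biasvar}, $l \ge 1$ and $P_l=P_{l-1}+\omega_l<3/4+\sqrt{2}\Delta<7/8$.
Thus
\begin{equation}\label{eq:mass}
\frac{1}{8} \le \sum_{j=l+1}^k \omega_j=1-P_l \le \frac{1}{4}.
\end{equation}

Let $l<j \le k$.
Iterating \eqref{eq:Y} gives $|Y_k-P_{j-1}Y_{j-1}| \le 1-P_{j-1} \le 1/4$.
Therefore $\|Y_{j-1}\|_2 \le \frac{4}{3}(\Delta+\frac{1}{4}) \le \frac{1}{2}$.
Conditionally on $S_{j-1}=(h,\theta)$, with probability at least $1/4$ we have $Z_j=v_i$
for an index $i$ with $|\theta-i| \ge 1/2$.
In that event,
\[ \xi_j \ge \{t_j(2-h)\} \wedge \frac{(1-t_j)\delta h}{4}
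 \ge \frac{h(2-h)}{2}\bigg( t_j \wedge \frac{(1-t_j)\delta}{4} \bigg). \]
As $h(2-h)=1-Y_{j-1}^2$ has expectation at least $3/4$, we obtain
\begin{equation}\label{eq:loss}
P_j\E[\xi_j] \ge \frac{3}{32}\bigg( \omega_j \wedge \frac{P_{j-1}\delta}{4} \bigg)
 \ge \frac{3}{32}\bigg( \omega_j \wedge \frac{\delta}{6} \bigg).
\end{equation}

Finally, $\omega^2 \le (\omega \wedge \frac{\delta}{6})(\omega+6\omega^2/\delta)$ for all $\omega \ge 0$.
The Cauchy--Schwarz inequality and \eqref{eq:biasvar}--\eqref{eq:loss} then give
\begin{align*}
\frac{1}{64}
&\le \sum_{j=l+1}^k \bigg( \omega_j \wedge \frac{\delta}{6} \bigg)
 \cdot \sum_{j=l+1}^k \bigg( \omega_j+\frac{6\omega_j^2}{\delta} \bigg)
 \le \frac{32\Delta}{3}\bigg( \frac{1}{4}+\frac{12\Delta^2}{\delta} \bigg)\\
&= \frac{8\Delta}{3}+\frac{128\Delta^3}{\delta}
 <\frac{8}{1500}+\frac{128}{26^3}<\frac{1}{64}.
\end{align*}
This contradiction proves $\Delta \ge \delta^{1/3}/26$.
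By Lemma~\ref{lm:sector}(i), $\|d(p,S_k)\|_2 \ge \Delta-\delta^2/16 \ge \delta^{1/3}/30$.
\end{proof}

The obstruction lies in the recursion \eqref{eq:S}.
Barycenters of empirical measures reach the smaller scale $\sqrt{\delta M}$ of Remark~\ref{rm:two}.
The following consequence of Theorem~\ref{th:cont} improves \cite[Proposition~6.2]{Oh},
which gives the order $\delta^{1/4}$ for measures of bounded support.

\begin{proposition}[Empirical law of large numbers]\label{pr:emp}
Let $\mu \in \cP^1(X)$, $p \in \cB(\mu,0)$, $\nu_k:=k^{-1}\sum_{i=1}^k \delta_{Z_i}$
and $p_k \in \cB(\nu_k,0)$.
Then, almost surely,
\[ \limsup_{k \to \infty} d(p,p_k) \le 2\sqrt{\delta M_\mu(p)}+28\delta. \]
\end{proposition}

\begin{proof}
Almost surely, $\nu_k \to \mu$ weakly by Varadarajan's theorem \cite[Theorem~11.4.1]{Du},
and the first moments converge by the real strong law of large numbers.
On a complete separable space, these two properties imply convergence in $W_1$ \cite[Theorem~7.12]{Vi}.
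Applying this in the completion of the support of $\mu$, we get $\alpha_k:=W_1(\mu,\nu_k) \to 0$.

Put $r:=\sqrt{\delta M_\mu(p)}$ and $r_k:=\sqrt{\delta M_{\nu_k}(p_k)}$.
Theorem~\ref{th:cont} gives $d(p,p_k) \le \alpha_k+r+r_k+22\delta$.
Since $M_{\nu_k}(p_k) \le M_\mu(p)+\alpha_k+d(p,p_k)$, it follows that
\[ \Big( r_k-\frac{\delta}{2} \Big)^2 \le \Big( r+\frac{\delta}{2} \Big)^2+22\delta^2+2\delta\alpha_k. \]
Hence $\limsup_k r_k \le r+6\delta$, which proves the claim.
\end{proof}

\begin{remark}[Further problems]
(a) The coefficient $22$ in Theorem~\ref{th:cont} and the numerical constants in
Sections~\ref{sc:nodice} and \ref{sc:LLN} have not been optimized.
We do not know the best coefficient of $\delta/t$ in \eqref{eq:LLNt}.

(b) The proofs of Lemma~\ref{lm:var} and Theorem~\ref{th:LLN} use hyperbolicity only through
\eqref{eq:rough}, so both hold in every geodesic space satisfying that inequality.
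Theorems~\ref{th:cont} and \ref{th:nodice} rely on shadows,
and we do not know their optimal form in this larger class.
\end{remark}

\end{document}
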